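# Sharp Last-Iterate Rates of a Bregman Algorithm for Monotone Variational Inequalities with Hölder Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how smooth the data must be for Halpern anchoring to accelerate the Bregman–Tseng algorithm of Inkrong, Cholamjiak, Wattanawitoon and Witthayarat. The step size is constant, the operator is monotone and Lipschitz, and the kernel is strongly convex with bounded Hessian. If this Hessian and the derivative of the operator are $\beta$-Hölder, $0<\beta<1$, then the best dimension-free exponent of the last-iterate residual, over all nonincreasing anchor weights, is $\min\{\frac{1+\beta}{3(1-\beta)},\frac{1+\beta}{2}\}$. For $\beta=1$, suitable weights of order $1/n$ give the accelerated rate $1/n$. For $\beta<1$, the same weights give no uniform rate at all. The lower bounds use affine operators and nearly Euclidean kernels that depend on the horizon.

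**MSC:** 47H05; 47J20; 47J25; 65K15

**Keywords:** variational inequality; Bregman distance; Halpern iteration; last-iterate rate; lower bound

## 1. Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$, let $C\subset E$ be nonempty, closed and convex, and let $A:E\to E^*$ be monotone and $L$-Lipschitz. The *variational inequality* asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We measure the accuracy of $y\in C$ by $\operatorname{Res}(y)=\operatorname{dist}(0,Ay+N_C(y))$, where $N_C$ is the normal cone.

In 2000, Tseng [1] solved (1.1) in Hilbert spaces with one projection per step:

$$y_n=P_C(x_n-\gamma Ax_n),\qquad x_{n+1}=y_n-\gamma(Ay_n-Ax_n).\tag{1.2}$$

A standard way to obtain strong convergence is the anchored iteration of Halpern [2],

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n.\tag{1.3}$$

Anchoring also accelerates. Sabach and Shtern [3] and Lieder [4] obtained $\|x_n-Tx_n\|=O(1/n)$ for nonexpansive $T$ and suitable weights of order $1/n$. Diakonikolas [5] applied this to (1.1). Yoon and Ryu [6] and Cai et al. [7] reached the optimal residual $O(1/n)$ with anchored extragradient methods; see [8, 9] for later work. These results average the iterates linearly, which corresponds to a quadratic kernel.

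In 2024, Inkrong et al. [10] combined (1.2) and (1.3) for a $\sigma$-strongly convex kernel $f$ with Bregman projection $\Pi_C^f$:

$$\begin{cases}y_n=\Pi_C^f\nabla f^*(\nabla f(x_n)-\gamma_nAx_n),\\ z_n=\nabla f^*(\nabla f(y_n)-\gamma_n(Ay_n-Ax_n)),\\ x_{n+1}=\nabla f^*(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(z_n)).\end{cases}\tag{1.4}$$

Their step sizes follow the rule of Yang et al. [11] with a parameter $\mu<\sigma$. Their theorem asserts strong convergence whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and it gives no rate.

Less is known about rates for nonquadratic kernels. Azizian et al. [12] obtain local last-iterate rates under a second-order condition at the solution. Pischke and Kohlenbach [13] give rates of metastability for Bregman iterations of Halpern type. Cai et al. [14] show that a class of unanchored optimistic methods has no uniform last-iterate rate. We know of no result that determines which kernels preserve the acceleration of (1.3).

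In this paper we answer that question for (1.4), with constant step, on the Hölder scale. Suppose that $\nabla^2f$ is bounded and that $\nabla^2f$ and $A'$ are $\beta$-Hölder. For $\beta<1$ and power weights of order $n^{-\theta}$, $0<\theta\le1$, we prove that the worst-case value of $\operatorname{Res}(y_N)$ has the exact order

$$\alpha_N+\Big(\sqrt{\alpha_N}+\frac1{N\alpha_N}\Big)^{\nu},\qquad\nu=\frac{1+\beta}{1-\beta}.\tag{1.5}$$

Over all nonincreasing weights, the best exponent is

$$\rho(\beta)=\begin{cases}\dfrac{1+\beta}{3(1-\beta)},&0<\beta\le\frac13,\\[2mm] \dfrac{1+\beta}{2},&\frac13\le\beta\le1.\end{cases}\tag{1.6}$$

Thus the Euclidean rate $1/N$ extends to nonquadratic kernels when $\beta=1$, and no smaller Hölder exponent suffices.

The upper bound compares the iterates with a slowly moving variable-metric path, in the manner of the relative entropy method [15]. For the lower bound we design the kernel around a prescribed trajectory, an idea that Bolte and Pauwels [16] used for other counterexamples. Our kernel passes energy through a chain of gates to higher and higher frequencies. This is inspired by the cascade of Tao [17].

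## 2. Preliminaries

Fix $0<\mu<\sigma<1<\Lambda$, $M>0$ and $0<\beta\le1$. The condition $\sigma<1<\Lambda$ is a normalization, since multiplying $f$ and $A$ by a common positive factor does not change (1.4). Unless stated otherwise, $K$ and $c$ denote positive constants that depend only on these five numbers.

**Definition 2.1.** The class $\mathcal P_\beta$ consists of all problems $(E,f,A,C,u,x_1)$ such that:

(A1) $f$ is $C^2$ and $\sigma\|v\|^2\le\langle\nabla^2f(x)v,v\rangle\le\Lambda\|v\|^2$ for all $x,v\in E$;

(A2) $A$ is $C^1$, monotone and $\mu$-Lipschitz;

(A3) $\nabla^2f$ and $A'$ are $\beta$-Hölder in operator norm with constant $M$;

(A4) some solution $x^*$ of (1.1) satisfies $\|u-x^*\|\le2$ and $\|x_1-x^*\|\le2$.

By (A1), $E$ is isomorphic to a Hilbert space. Hence every strongly monotone Lipschitz variational inequality in $E$ has a unique solution.

Write $D_f(w,x)=f(w)-f(x)-\langle\nabla f(x),w-x\rangle$. For $p=\nabla f(x)$ and $G\in E^*$, the definitions give

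$$D_f(w,\nabla f^*(p-G))=D_f(w,x)-\langle G,x-w\rangle+D_{f^*}(p-G,p).\tag{2.1}$$

If a map $T$ has a $\beta$-Hölder derivative with constant $K$, then

$$\|T(x+v+w)-T(x+v)-T(x+w)+T(x)\|\le K\|v\|\,\|w\|^\beta.\tag{2.2}$$

Put

$$h=\nabla f-A,\qquad B=A+N_C,\qquad Y(x)=\Pi_C^f\nabla f^*(h(x)),\qquad Fx=h(x)-h(Y(x)).$$

This way of writing Tseng's step is known; see [18]. The map $h$ is Lipschitz and $(\sigma-\mu)$-strongly monotone. Therefore $h^{-1}$, like $\nabla f^*$, has a bounded $\beta$-Hölder derivative.

The point $y=Y(x)$ is characterized by $h(x)-\nabla f(y)\in N_C(y)$. It follows that $Y$ and $F$ are Lipschitz, that $\|x-Y(x)\|\le K\|Fx\|$, and that

$$Fx\in B(Y(x)),\qquad F\big(h^{-1}(h(w)+b)\big)=b\quad\text{whenever }b\in Bw.\tag{2.3}$$

In particular $Fx^*=0$. The next lemma extends Tseng's inequality to comparison points that are not solutions.

**Lemma 2.2.** *Let $x,\tilde x\in E$, $p=\nabla f(x)$ and $G=Fx-F\tilde x$. Then*

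$$\langle G,x-\tilde x\rangle\ge D_{f^*}(p-G,p)+c\|G\|^2-K\min\big\{\|F\tilde x\|\,\|x-\tilde x\|^\beta,\ \|F\tilde x\|^\beta\|x-\tilde x\|\big\}^2.$$

*Proof.* Let $y=Y(x)$, $\tilde y=Y(\tilde x)$, $w=y+\tilde x-\tilde y$ and $e=h(w)-h(y)-h(\tilde x)+h(\tilde y)$. By (2.2), $\|e\|$ is at most $K$ times the minimum in the statement. Moreover,

$$G=h(x)-h(w)+e,\qquad p-G=\nabla f(w)+Ax-Aw-e.$$

Monotonicity of $B$ gives $\langle G,x-\tilde x\rangle\ge\langle G,x-w\rangle$. By (2.1) and strong convexity,

$$\langle G,x-w\rangle-D_{f^*}(p-G,p)\ge\frac\sigma2\|x-w\|^2-\frac1{2\sigma}\big(\mu\|x-w\|+\|e\|\big)^2.$$

The claim follows from $\mu<\sigma$ and $\|G\|\le K\|x-w\|+\|e\|$. ∎

**Definition 2.3.** Weights $\alpha_n\in(0,1)$ are *admissible* if they are nonincreasing, tend to $0$ and have infinite sum. *Power weights* are admissible weights of the form $\alpha_n=\lambda(n+\lambda')^{-\theta}$ with $\lambda>0$, $\lambda'\ge0$ and $0<\theta\le1$.

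We shall use the following elementary fact. If $t_n\ge0$, $c\alpha_n\le1$ and $t_{n+1}\le(1-c\alpha_n)t_n+K\alpha_n$ for $n\ge m$, then

$$t_n\le K/c+t_m\exp\Big(-c\sum_{l=m}^{n-1}\alpha_l\Big).\tag{2.4}$$

**Lemma 2.4.** *For admissible weights, put $m_1=0$, $m_{n+1}=(1-\alpha_n)(m_n+1)$ and $d_n=m_{n+1}-m_n$.*

*(i) We have $0<d_n<1$, $d_{n+1}\ge(1-\alpha_n)d_n$ and $m_n+1\le\min\{n,1/\alpha_n\}$.*

*(ii) If $d_n\to0$, then $\alpha_n/\alpha_N\to1$ whenever $N\to\infty$ and $0\le N-n=o(1/\alpha_N)$.*

*(iii) For power weights, $\liminf n\alpha_nd_n>0$. If $\theta<1$, then also $d_n\to0$.*

*Proof.* We have $d_n=1-\alpha_n(m_n+1)$, and hence

$$d_{n+1}=(1-\alpha_n)d_n+(\alpha_n/\alpha_{n+1}-1)(1-d_{n+1}).\tag{2.5}$$

This gives (i). For (ii), use $\alpha_n(m_n+1)\to1$, $m_N+1\le N$ and $0\le m_N-m_n\le N-n$.

For power weights, $\alpha_n/\alpha_{n+1}-1\asymp1/n$. Choose $\ell\asymp1/\alpha_n$ with $\ell\le n/2$ and $\sum_{l=n-\ell}^{n-1}\alpha_l\le1/2$. If $d_l\ge1/2$ for some $l\in(n-\ell,n]$, then $d_n\ge1/4$. Otherwise (2.5) bounds $d_n$ below by a fixed multiple of $\ell/n$. This proves the first claim of (iii). If $\theta<1$, then $1/n=o(\alpha_n)$, and (2.4) and (2.5) give $d_n\to0$. ∎

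Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

**Lemma 2.5.** *Let $\Gamma,V$ be smooth maps from $\mathbb R$ to a Hilbert space. Suppose that $\|\Gamma^{(k+1)}\|\le K_0$ and $\|V^{(k)}\|\le K_0\eta$ for $0\le k\le3$, and that*

$$\|\Gamma(t)-\Gamma(t')\|\ge K_0^{-1}\min\{1,|t-t'|\},\qquad\langle V,\Gamma'\rangle=0.$$

*If $r>0$ is small in terms of $K_0$, there is a $C^3$ function $G$ such that:*

*(i) $\nabla G(\Gamma(t))=V(t)$ for all $t$;*

*(ii) $\nabla G=0$ at every point at distance at least $r$ from $\Gamma(\operatorname{supp}V)$;*

*(iii) $\|D^kG\|\le K_1\eta$ for $k\le3$, where $K_1$ depends only on $K_0$ and $r$.*

*Proof.* Let $p$ be at distance less than $2r$ from the curve. The parameters $t$ with $\|p-\Gamma(t)\|<2r$ lie in an interval of length at most $4K_0r$. On this interval the second derivative of $\frac12\|p-\Gamma(t)\|^2$ is

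$$\|\Gamma'\|^2-\langle p-\Gamma,\Gamma''\rangle\ge\tfrac12K_0^{-2}.$$

So there is a unique nearest parameter $\tau=\tau(p)$. The implicit function theorem, applied to $\langle p-\Gamma(\tau),\Gamma'(\tau)\rangle=0$, bounds its first three derivatives in terms of $K_0$. Set

$$G(p)=\chi\big(\|p-\Gamma(\tau)\|^2/r^2\big)\,\langle V(\tau),p-\Gamma(\tau)\rangle,$$

and set $G=0$ at all other points. Then (ii) and (iii) hold. On the curve, $\nabla G=V-\langle V,\Gamma'\rangle\nabla\tau=V$. ∎

## 3. Main Results

The rule in [10] replaces $\gamma_n$ only by a smaller number that is at least $\mu/L$. So if $\gamma_1L\le\mu$, the step never changes. We study this case, absorb the step into $A$, and omit the stopping test.

**Algorithm 1:** Take a problem in $\mathcal P_\beta$ and admissible weights. For $n=1,2,\dots$, perform the following steps.

**Step 1.** $y_n=\Pi_C^f\nabla f^*(\nabla f(x_n)-Ax_n)$.

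**Step 2.** $z_n=\nabla f^*(\nabla f(y_n)-Ay_n+Ax_n)$.

**Step 3.** $x_{n+1}=\nabla f^*(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(z_n))$.

For fixed weights, define the worst-case residual

$$W_N=\sup_{\mathcal P_\beta}\operatorname{Res}(y_N).$$

The constants implied by $O$ and $\asymp$ in the statements below may depend on the weights.

**Theorem 3.1.** *Let the weights be admissible, with $n\alpha_n$ nondecreasing.*

*(i) If $\beta<1$, then $W_N=O\big(\alpha_N+(\sqrt{\alpha_N}+1/(N\alpha_N))^\nu\big)$.*

*(ii) If $\beta=1$, there is $\lambda_0=\lambda_0(\mu,\sigma,\Lambda,M)$ such that $W_N=O(\alpha_N)$ whenever $\lim n\alpha_n>\lambda_0$.*

*Proof.* Subtracting a linear function from $f$, we may assume $\nabla f(u)=0$. With $p_n=\nabla f(x_n)$,

$$p_{n+1}=(1-\alpha_n)(p_n-Fx_n),\qquad\operatorname{Res}(y_n)\le\|Fx_n\|.\tag{3.1}$$

Lemma 2.2 with $\tilde x=x^*$ and (2.1) give $D_f(x^*,z_n)\le D_f(x^*,x_n)$. By convexity of $f^*$, we get $D_f(x^*,x_n)\le\max\{D_f(x^*,u),D_f(x^*,x_1)\}$. Thus $\|p_n\|+\|Fx_n\|\le K$. This proves (i) if $n\alpha_n$ is bounded, so in (i) we assume $n\alpha_n\to\infty$.

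Let $\kappa>0$ be a small constant. The constants $K,c$ below do not depend on $\kappa$ or on the weights. The phrase "large $n$" refers to a threshold that may depend on both, but not on the problem. Put $\delta_n=1/(n\alpha_n)$, $\lambda_0=1/\kappa$ and

$$a_n=\begin{cases}\alpha_n^{1/(1+\beta)}+\big((\delta_n+\sqrt{\alpha_n})/\kappa\big)^{1/(1-\beta)},&\beta<1,\\ \sqrt{\alpha_n},&\beta=1,\end{cases}\qquad\eta_n=a_n^\beta.$$

Both $\alpha_{n+1}/\alpha_n$ and $\delta_{n+1}/\delta_n$ lie in $[n/(n+1),1]$. Hence $a_n\downarrow0$, and for large $n$,

$$\delta_n\le\kappa,\qquad\alpha_n\le a_n\eta_n,\qquad(\delta_n+\sqrt{\alpha_n})\eta_n\le\kappa a_n,\qquad a_{n+1}^2\ge(1-\alpha_n/4)a_n^2.\tag{3.2}$$

It suffices to prove $\|Fx_N\|\le Ka_N\eta_N$ for large $N$.

*Part 1: a slow reference path.* Put $\hat\alpha_n=\alpha_n/(1-\alpha_n)$ and $\varsigma=\sigma/\Lambda$. At the first index with $\alpha_n\le1/2$, set $w_n=x^*$ and $H_n=\nabla^2f(x^*)$. Define $w_{n+1}=w_n+v_n$ by the strongly monotone inclusion

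$$b_n:=-H_nv_n-\hat\alpha_n\nabla f(w_{n+1})\in Bw_{n+1}.$$

Obtain $H_{n+1}$ by moving from $H_n$ along the segment towards $\nabla^2f(w_{n+1})$. Move a distance $\sigma\varsigma\hat\alpha_n$, or stop at the endpoint if it is nearer.

The norms $|v|_n=\langle H_nv,v\rangle^{1/2}$ and $|v|_{n+1}$ differ by a factor of at most $1+\varsigma\hat\alpha_n/2$. In each of them $\nabla f$ is $\varsigma$-strongly monotone. From $\langle b_n,w_{n+1}-x^*\rangle\ge0$ we get

$$(1+\varsigma\hat\alpha_n)|w_{n+1}-x^*|_n\le|w_n-x^*|_n+K\alpha_n,$$

so $\|w_n-x^*\|\le K$ by (2.4). From $\langle b_{n+1}-b_n,v_{n+1}\rangle\ge0$ and $0\le\hat\alpha_n-\hat\alpha_{n+1}\le4\alpha_n/n$ we get

$$(1+\varsigma\hat\alpha_n)|v_{n+1}|_{n+1}\le(1+\varsigma\hat\alpha_n/2)|v_n|_n+K\alpha_n/n.$$

Since $1/n\le\kappa\alpha_n$, we may apply (2.4) to $n|v_n|_n$. For large $n$ it gives

$$\|v_n\|\le K/n,\qquad\|b_n\|\le K\alpha_n.\tag{3.3}$$

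Next we show that, for large $n$,

$$\|H_n-\nabla^2f(w_n)\|\le K\eta_n.\tag{3.4}$$

For $m\le n$ put $e_m=\|H_m-\nabla^2f(w_n)\|$ and $o_m=\|\nabla^2f(w_m)-\nabla^2f(w_n)\|$. If $H_{m+1}$ is the endpoint of its segment, then $e_{m+1}=o_{m+1}$. Otherwise $e_{m+1}\le(1-t)e_m+to_{m+1}$, where $1\ge t\ge\sigma\varsigma\hat\alpha_m/(e_m+o_{m+1})$. In both cases

$$e_{m+1}\le\max\{3o_{m+1},\ e_m-\sigma\varsigma\hat\alpha_m/2\}.$$

At the first index $e_m=o_m$, so $e_n\le\max_m\{3o_m-c\alpha_n(n-m)\}$. By (3.3), the boundedness of $(w_m)$ and (3.2),

$$o_m\le K\Big(\frac{n-m}n\Big)^\beta\le K\eta_n+K\frac{n-m}{n}\cdot\frac{\eta_n}{a_n}\le K\eta_n+K\kappa\alpha_n(n-m).$$

This proves (3.4) when $\kappa$ is small.

*Part 2: the iterates stay within $Ka_n$ of the path.* Define

$$\bar x_n=h^{-1}\big(h(w_n)-\hat\alpha_n\nabla f(w_n)\big),\qquad\tilde x_n=h^{-1}\big(h(w_{n+1})+b_n\big),\qquad\bar p_n=\nabla f(\bar x_n).$$

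Then $F\tilde x_n=b_n$ by (2.3), and $\|\tilde x_n-\bar x_n\|+\|\bar p_{n+1}-\bar p_n\|\le K/n$.

The vector $\pi_n=\bar p_n-\nabla f(w_n)$ has norm at most $K\alpha_n$. Applying (2.2) to $\nabla f\circ h^{-1}$ gives $\|\pi_{n+1}-\pi_n\|\le K\alpha_n^\beta/n$. Now

$$(1+\hat\alpha_n)\bar p_{n+1}-\bar p_n+b_n=[\nabla f(w_{n+1})-\nabla f(w_n)-H_nv_n]+[\pi_{n+1}-\pi_n]+\hat\alpha_n\pi_{n+1}.$$

Put $\xi_n=p_n-\bar p_n$ and $G_n=Fx_n-b_n$. By (3.1), (3.3) and (3.4),

$$\xi_{n+1}=(1-\alpha_n)(\xi_n-G_n)+r_n,\qquad\|r_n\|\le K(\eta_n/n+\alpha_n^2).$$

Let $\Phi(p,\xi)=D_{f^*}(p+\xi,p)$. This function is convex in $\xi$ and comparable to $\|\xi\|^2$. It satisfies $\|\nabla_\xi\Phi\|\le K\|\xi\|$ and

$$\|\nabla_p\Phi\|=\|\nabla f^*(p+\xi)-\nabla f^*(p)-\nabla^2f^*(p)\xi\|\le K\|\xi\|^{1+\beta}.$$

Write $\Phi_n=\Phi(\bar p_n,\xi_n)=D_f(\bar x_n,x_n)$ and $X=\|\xi_n\|+a_n$. The vectors $x_n-\tilde x_n$, $G_n$ and $r_n$ have norm at most $KX$. By (2.1) and the first alternative in Lemma 2.2,

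$$\Phi(\bar p_n,\xi_n-G_n)\le\Phi_n-c\|G_n\|^2+K\|G_n\|/n+K\alpha_n^2X^{2\beta}.$$

Young's inequality and the listed properties of $\Phi$ then give

$$\Phi_{n+1}+c\|G_n\|^2\le(1-\alpha_n)\Phi_n+K\Big(\alpha_n^2X^{2\beta}+\frac1{n^2}+\frac{\eta_nX}n+\alpha_n^2X+\frac{X^{1+\beta}}n\Big).$$

We have $\eta_n\le X^\beta\le X\eta_n/a_n$ and $1/n\le\alpha_n\le a_n\eta_n$. So, by (3.2), each of the five terms in parentheses is at most $\kappa\alpha_nX^2$ for large $n$. For small $\kappa$ we obtain

$$\Phi_{n+1}+c\|G_n\|^2\le(1-\alpha_n/2)\Phi_n+\alpha_na_n^2.\tag{3.5}$$

Applying (2.4) to $\Phi_n/a_n^2$ gives, for large $n$,

$$\|\xi_n\|+\|Fx_n\|\le Ka_n.\tag{3.6}$$

*Part 3: from distance to residual.* Let $a=a_N$, $\eta=\eta_N$ and $k=\lceil\eta^{-2}\rceil$. Since $\alpha_N\le\eta^2$, we have $k\le2/\alpha_N\le N/2$. On $[N-k,N]$ we therefore have $\alpha_n\le2\alpha_N$ and $a_n\le Ka$.

Summing (3.5) gives $\sum_{n=N-k}^{N-1}\|G_n\|^2\le Ka^2$. Hence $s_n=p_{n+1}-p_n$ satisfies $\|s_m\|\le Ka\eta$ for some $m\in[N-k,N)$.

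Split $[m,N)$ into at most $K/\eta$ blocks of length at most $\lceil1/\eta\rceil$. By (3.6) and $1/N\le a\eta$, the point $p_n$ moves by at most $Ka$ during a block. Let $Q$ be the value of $\nabla^2f^*$ at the first point of the block, and let $|\cdot|_Q$ be the corresponding norm.

For $n$ in the block put $G=Fx_{n+1}-Fx_n$. Then

$$\|x_{n+1}-x_n-Qs_n\|\le K\eta\|s_n\|,\qquad D_{f^*}(p_{n+1}-G,p_{n+1})\ge\tfrac12|G|_Q^2-K\eta\|G\|^2.$$

The second alternative in Lemma 2.2 yields

$$\langle G,Qs_n\rangle\ge\tfrac12|G|_Q^2+(c-K\eta)\|G\|^2-K\eta\|G\|\,\|s_n\|-K\eta^2\|s_n\|^2.$$

For large $N$, the right side is at least $\frac12|G|_Q^2-K\eta^2\|s_n\|^2$. Thus $|s_n-G|_Q\le(1+K\eta^2)|s_n|_Q$. Also,

$$s_{n+1}=(1-\alpha_{n+1})(s_n-G)+(\alpha_n-\alpha_{n+1})(p_n-Fx_n).$$

Each change of block changes the norm by a factor of at most $1+K\eta$. Therefore

$$\|s_N\|\le K(1+K\eta^2)^k(1+K\eta)^{K/\eta}(\|s_m\|+\alpha_m)\le Ka\eta.$$

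By (3.1), $\|Fx_N\|\le Ka\eta$, as required. ∎

**Theorem 3.2.** *(i) For $\beta<1$ and power weights,*

$$W_N\asymp\alpha_N+\Big(\sqrt{\alpha_N}+\frac1{N\alpha_N}\Big)^\nu.$$

*(ii) For $0<\beta\le1$ and all admissible weights, $\limsup_{N\to\infty}N^{\rho(\beta)}W_N>0$.*

*The lower bounds are attained in Hilbert spaces, with $A$ affine with skew linear part and $C$ a half-space or a subspace.*

*Proof.* *Part 1: a scalar example.* Take $f(x)=x^2/2$, $C=(-\infty,1]$, $u=x_1=0$ and $A\equiv-b$, where $b=1/(2(m_N+1))$. For $n\le N$ we have $x_n=bm_n$ and $y_n=b(m_n+1)\le1/2$. So $\operatorname{Res}(y_N)=b$, and Lemma 2.4(i) gives

$$W_N\ge\tfrac12\max\{\alpha_N,1/N\}.\tag{3.7}$$

This settles $\beta=1$. Assume from now on that $\beta<1$.

*Part 2: turning a slow wave of size $a$ into a residual of order $a^{1+\beta}$.* In Parts 2 and 3, $K$ and the constants in $O(\cdot)$ are absolute.

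Let $\mathcal H=L^2([1,2];\mathbb C)$, viewed as a real Hilbert space of functions of $s$. Let $\psi(t)\in\mathcal H$ be the function $e^{-its}$. There is an absolute $c_0>0$ such that

$$\|\operatorname{Im}\psi(t)\|\ge c_0\min\{1,|t|\}.\tag{3.8}$$

We fix, in this order, a small absolute $r\le c_0/6$, a small $\varepsilon\le\mu/3$, and a small $c_1\le1/3$ depending on $\sigma,\Lambda,M$.

Let $0<a\le1$, $\eta=c_1a^\beta$ and $0<\omega_0\le\varepsilon\eta$. Put $\omega_j=2^j\omega_0$, and choose $J$ with $\varepsilon\eta/2<\omega_J\le\varepsilon\eta$. Define times backwards by

$$n_J=N,\qquad n_j=n_{j+1}-\lceil1/(\eta\omega_j)\rceil.$$

Then $N-n_0\le4/(\eta\omega_0)$. We assume that $n_0\ge1$ and $\sum_{n=n_0}^{N-1}\alpha_n\le\varepsilon$.

Take $E=E_0\oplus\mathcal H^{J+1}$ and $C=C_0\times\mathcal H^{J+1}$. The components $p^0,\dots,p^J\in\mathcal H$ of $p\in E$ form its *wave part*. Let $S$ multiply $p^j$ by $i\omega_js$. The operator $A$ will be $S$ plus terms that involve only $E_0$ and component $0$. The kernel is defined by

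$$f^*(p)=\tfrac12\|p\|^2+g(p),\qquad g(p)=g_*(p)+a^2\sum_{j<J}G_j(p^j/a,\,p^{j+1}/a).$$

Here $g_*$ depends only on $E_0$ and component $0$. The *gates* $G_j$ will satisfy $\|D^kG_j\|\le K\eta$ for $k\le3$. We write $G=\sum_jG_j$.

We prescribe $p_1=\nabla f(x_1)$ and $\nabla f(u)$, the latter with zero wave part. With $p_n=\nabla f(x_n)$ and $q_n=\nabla f(y_n)$, the algorithm reads

$$p_n-Ax_n-q_n\in N_C(y_n),\qquad p_{n+1}=\alpha_n\nabla f(u)+(1-\alpha_n)(q_n+Ax_n-Ay_n).\tag{3.9}$$

Let $P_n,Q_n$ be the wave parts of $p_n/a,q_n/a$. In Part 3 we choose the remaining data so that the following conditions hold.

(S0) $\|D^kg_*\|\le K\eta a^{2-k}$ for $k=1,2,3$.

(S1) Without gates, $\|P_{n_0}^0-\psi(\omega_0n_0)\|\le K\varepsilon$. For $n\le n_0$, the components $1,\dots,J$ of $P_n,Q_n$ vanish, and the imaginary parts of $P_n^0/\psi(\omega_0n)$ and $Q_n^0/\psi(\omega_0n)$ have norm at most $K\varepsilon$.

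(S2) Suppose that gates are added without changing the run up to $p_{n_0}$. For $n_0\le n\le N$, as long as $\|P_n^0\|\le2$, the wave part of $Ay_n/a$ is $S(Q_n+\nabla G(Q_n))$. That of $Ax_n/a$ is $S(P_n+\nabla G(P_n))+e_n$, where $e_n$ lies in component $0$ and $\|e_n\|\le2\varepsilon\eta$.

The even gates act on disjoint variables, and so do the odd gates. Hence $\|D^2g\|\le K\eta$ and

$$\|D^2g(p)-D^2g(p')\|\le K\eta\min\{1,\|p-p'\|/a\}\le Kc_1\|p-p'\|^\beta.$$

Since $\nabla^2f(x)=(I+D^2g(\nabla f(x)))^{-1}$, the kernel satisfies (A1) and (A3) when $c_1$ is small.

We claim that the gates can be chosen so that

$$\operatorname{Res}(y_N)\ge\varepsilon\eta a/4.\tag{3.10}$$

Call a wave part $P$ *in phase at time $n$* if $\|\operatorname{Im}(P^l/\psi(\omega_ln))\|\le r$ for every $l$. We add the gates one at a time. Before $G_j$ is added, the induction hypothesis is as follows:

- $P_n,Q_n$ are in phase at time $n$ for all $n\le n_j$;
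- $P:=P_{n_j}^j$ satisfies $\|P-\psi(\omega_jn_j)\|\le\varepsilon_j\le K\varepsilon$;
- the lower components of $P_{n_j}$ each have norm at most $K\varepsilon$, and the higher ones vanish.

For $j=0$ this is (S1).

Fix a smooth $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1/3]$ and $\pi/2$ on $[2/3,\infty)$. In components $j,j+1$, put $\hat S=(is,2is)$ and

$$\Gamma(t)=\Big(\cos\vartheta(\eta t)\,\psi(t)P,\ \ \sin\vartheta(\eta t)\,\|P\|\,\psi(2t+\omega_{j+1}n_j)\Big).$$

Define $V$ by $\Gamma'=-\hat S(\Gamma+V)$. Then $V$ is supported in $[1/(3\eta),2/(3\eta)]$, and its derivatives of order $0$ to $3$ are $O(\eta)$. Since $\hat S$ is skew and $\|\Gamma\|$ is constant, $\langle V,\Gamma'\rangle=0$.

For real $b,b'$ we have $|be^{-its}-b'e^{-it's}|\ge|b\sin((t-t')s)|$. Together with (3.8) and $\|\,|P|-1\,\|\le\varepsilon_j$, this gives the separation required in Lemma 2.5. Let $G_j$ be the function given by that lemma.

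*The new gate does not act outside its own stage.* Let $t\in\operatorname{supp}V$ and $m=n_j+t/\omega_j$. Some component $l\in\{j,j+1\}$ of $\Gamma(t)$ is within $r$ of $b\psi(\omega_lm)$, where $b\ge1/2$. If $n\le n_j$ or $n\ge n_{j+1}$, then $\omega_l|m-n|\ge1$. By (3.8),

$$\|\operatorname{Im}(\Gamma^l(t)/\psi(\omega_ln))\|\ge c_0/2-r\ge2r.$$

So $\nabla G_j$ vanishes at every point that is in phase at such a time $n$. In particular, adding $G_j$ changes neither $u$ nor the run up to time $n_j$.

*During its stage the iterates follow $\Gamma$.* For $n_j\le n\le n_{j+1}$, put $t_n=\omega_j(n-n_j)$, $X_n=(P_n^j,P_n^{j+1})$ and $\Delta_n=\|X_n-\Gamma(t_n)\|$. Then $\Delta_{n_j}=0$.

As long as the points are in phase, the earlier gates do not act. If also $\Delta_n\le1/2$, then (3.9) and (S2) give

$$X_{n+1}=(1-\alpha_n)\Big(X_n-\omega_j\hat S\big[X_n+V(t_n)+O(\eta\Delta_n+\omega_j+\varepsilon\eta\mathbf 1_{j=0})\big]\Big).$$

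We have $\|I-\omega_j\hat S\|\le1+8\omega_j^2$ and $\Gamma(t_{n+1})=\Gamma(t_n)+\omega_j\Gamma'(t_n)+O(\omega_j^2)$. Therefore

$$\Delta_{n+1}\le(1+K\eta\omega_j)\Delta_n+K\big(\omega_j^2+\alpha_n+\varepsilon\eta\omega_j\mathbf 1_{j=0}\big).\tag{3.11}$$

The stage has at most $2/(\eta\omega_j)$ steps, so

$$\Delta_n\le\varepsilon_j':=K\Big(\frac{\omega_j}\eta+\sum_{l=n_j}^{n_{j+1}-1}\alpha_l+\varepsilon\mathbf 1_{j=0}\Big).$$

At the end of the stage, $\Gamma=(0,\|P\|\psi(\omega_{j+1}n_{j+1}))$. We may thus take $\varepsilon_{j+1}=\varepsilon_j+\varepsilon_j'$. The errors of different stages only add, and $\sum_j\varepsilon_j'\le K\varepsilon$.

A component $l<j$ had norm at most $\varepsilon_l'$ when its stage ended. Each later step multiplies it by $(1-\alpha_n)(1-i\omega_ls-\omega_l^2s^2)$, which has modulus at most $1$. The vectors $e_n$ add at most $K\varepsilon$ in total to component $0$. Finally, each component of $Q_n-P_n$ has norm at most $K\varepsilon$.

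For small $\varepsilon$, these bounds show successively that $P_n,Q_n,P_{n+1}$ are in phase and that $\|P_n^0\|\le2$. This closes the induction on $n$ and on $j$.

At time $N$ no gate acts, and $\|Q_N^J\|\ge1/2$. Normal vectors to $C$ have zero wave part. Hence $\operatorname{Res}(y_N)\ge\omega_Ja/2$, which proves (3.10).

*Part 3: two ways to produce the slow wave.*

**Case I: the decrease of the weights.** Let $k<N$ and $\ell=N-k$ satisfy $\varepsilon/2\le\ell\alpha_k\le\varepsilon$. We show that

$$W_N+\alpha_k\ge c\,d_k^{\,\nu}.\tag{3.12}$$

Define $a$ by $a^{1-\beta}=c_1\varepsilon^2d_k/96$, and put $\omega_0=6/(\eta\ell)$. If $\alpha_k>c_1^2\varepsilon^2a^{1+\beta}/12$, there is nothing to prove. Otherwise $\alpha_k\le a$ and $\omega_0\le\varepsilon\eta$. The time $n_*=n_0-\lceil1/(\eta\omega_0)\rceil$ is at least $k$, so the assumptions of Part 2 on $n_0$ hold.

Take $E_0=\mathbb R$ with coordinate $\zeta$, and $C_0=(-\infty,1]$. Let the $\zeta$-component of $A$ be the constant $-b$, where $b=\alpha_k/4$. Let $p_1=\nabla f(u)=0$.

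For $n\le N$, the $\zeta$-components of $p_n$ and $q_n$ are $bm_n$ and $b(m_n+1)\le1/2$, whatever the gates are. Indeed, $|\partial_\zeta g|<1/2$ by (S0), so the constraint is inactive in (3.9).

Let $T_0$ be the piecewise linear function with $T_0(bm_n)=\omega_0(n-n_*)$ for $n_*\le n\le N$, extended by constants. Lemma 2.4(i) gives $d_n\ge d_k/2$ on this range. So $T_0$ is Lipschitz with constant at most

$$\frac{8\omega_0}{\alpha_kd_k}\le\frac{96}{\varepsilon\eta d_k}=\frac\varepsilon a.$$

Let $T$ be its mollification at scale $a$. Then $|T^{(l)}|\le K\varepsilon a^{-l}$ for $l=1,2,3$. At the $\zeta$-components of $p_n$ and $q_n$, the value of $T$ is within $2\varepsilon$ of $\omega_0\max\{n-n_*,0\}$.

Put $\Gamma_0(t)=\sin\vartheta(\eta t)\,\psi(t+\omega_0n_*)$, and define $V_0$ by $\Gamma_0'=-is(\Gamma_0+V_0)$. Apply Lemma 2.5 in $\mathbb R\oplus\mathcal H$ to

$$\Gamma(t)=(t,\Gamma_0(t)),\qquad V=(-\langle V_0,\Gamma_0'\rangle,\,V_0).$$

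With the resulting function $G_*$, set $g_*(p)=a^2G_*(T(\zeta),p^0/a)$. Then (S0) holds.

By Lemma 2.5(ii) and the values of $T$, the gradient of $g_*$ vanishes at $p_n,q_n$ for $n\le n_*$ and for $n\ge n_0$. This gives (S2) with $e_n=0$. It also shows that the wave part is zero up to time $n_*$.

For $n_*\le n<n_0$, the error in $T$ changes $\nabla G_*$ by at most $K\varepsilon\eta$. Hence $\Delta_n=\|P_n^0-\Gamma_0(\omega_0(n-n_*))\|$ obeys (3.11) with $j=0$. So $\Delta_n\le K\varepsilon$, which gives (S1).

Finally, $A$ is monotone and $\mu$-Lipschitz, $u=x_1=0$, and $x^*=(1,0)$ solves (1.1). Thus (3.10) proves (3.12).

**Case II: an instability caused by the anchor.** Assume that $\beta<1/3$ and $d_n\to0$. Write $\Sigma_n=\alpha_1+\dots+\alpha_n$. Let $N\to\infty$ along a sequence for which there are $k=k(N)\le N$ with

$$\alpha_k=o\big(\alpha_N^{1/(2-2\beta)}\big),\qquad\Sigma_N\ge2\Sigma_k.\tag{3.13}$$

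We show that, for large $N$ in this sequence,

$$W_N\ge c\,\alpha_N^{\nu/2}.\tag{3.14}$$

Put $\omega_0=\sqrt{\alpha_N}$ and $a^{1-\beta}=c_1\varepsilon^2\omega_0$, so that $\eta=a/(\varepsilon^2\omega_0)$. Then $\omega_0=o(\eta)$, $\alpha_k=o(a)$ and $N-n_0=o(1/\alpha_N)$. By Lemma 2.4(ii), $\alpha_{n_0-1}\le2\alpha_N$ and $\sum_{n=n_0}^N\alpha_n\to0$. So the assumptions of Part 2 hold.

Take $E_0=\mathbb R\oplus\mathcal H$ with coordinates $(t,v)$, and $C_0=\{0\}$. On $E_0$ and component $0$, define the skew operator

$$A(t,v,w)=(0,\ -\varepsilon w,\ i\omega_0sw+\varepsilon v).$$

Then $\|A\|\le3\varepsilon\le\mu$, and $x^*=0$ is a solution.

Fix a smooth odd function $\phi_0$ that is the identity on $[0,1]$, concave on $[0,\infty)$ and constant on $[2,\infty)$. Put $\phi(t)=a\phi_0(t/a)$ and

$$g_*(t,v,w)=\phi(t)\,\chi\Big(\frac{\|v\|^2+\|w\|^2}{10a^2}\Big)\Big\langle v,\frac w{i\varepsilon^2\omega_0s}\Big\rangle.$$

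This satisfies (S0). Let $\nabla f(u)=(1,0,0)$ and $p_1=(1,0,w_1)$, with all other components zero. We shall choose $w_1$ with $\|w_1\|\le a$, so (A4) holds.

The gradient of $g_*$ vanishes when $t=0$ and $v=0$. So in (3.9) the $E_0$-component of $q_n$ is zero. The first three components of $p_n$ therefore have the form $(\alpha_{n-1},v_n,w_n)$, where $\alpha_0=1$. Put

$$\omega=\omega_0s,\qquad\tau_n=\phi(\alpha_{n-1})/\varepsilon,\qquad\kappa_n=\tau_n/(i\varepsilon\omega).$$

Without gates, and while the cutoff equals $1$, (3.9) is the following linear recursion for each $s$:

$$\begin{aligned}x_n^0&=w_n+\bar\kappa_nv_n,&y_n^0&=w_n-i\omega x_n^0-\varepsilon(v_n+\kappa_nw_n),\\ w_{n+1}&=(1-\alpha_n)(w_n-i\omega y_n^0),\qquad&v_{n+1}&=-(1-\alpha_n)\,\varepsilon\,(x_n^0-y_n^0).\end{aligned}\tag{3.15}$$

For large $N$ and $n\le N$ we have

$$\omega^2\le4\varepsilon\tau_n,\qquad\omega\le4\varepsilon^2|\kappa_n|,\qquad|\kappa_n|\le2\eta,\qquad\tau_n\le\varepsilon,\qquad\tau_n\le2\tau_{n+1}.$$

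For the last inequality, use the concavity of $\phi$ when $\alpha_{n-1}\le2\alpha_n$. There are only finitely many other indices, and for them $\alpha_n\ge2a$.

We prove $|v_n|\le\varepsilon|\kappa_nw_n|$ by induction. If it holds at $n$, then (3.15) gives $|x_n^0-y_n^0|\le K\varepsilon|\kappa_nw_n|$ and

$$w_{n+1}=(1-\alpha_n)\exp\big(-i\omega+\tau_n+O(\varepsilon\tau_n)\big)w_n.\tag{3.16}$$

Hence $|v_{n+1}|\le K\varepsilon^2|\kappa_{n+1}w_{n+1}|$, which closes the induction.

The multipliers in (3.16) do not depend on $w_1$. Choose $w_1$ so that $w_{n_0}=a\psi(\omega_0n_0)$. For $n>k$ we have $\alpha_n\le\alpha_{n-1}=\varepsilon\tau_n$. So, with $R_n=\sum_{l=n}^{n_0-1}\tau_l$,

$$w_n=a\,\psi(\omega_0n)\exp(-R_n+O(\varepsilon R_n)),\qquad k<n\le n_0.$$

On this range $|w_n|\le a$, and

$$|\operatorname{Im}(w_n/\psi(\omega_0n))|\le Ka\varepsilon R_ne^{-R_n/2}\le Ka\varepsilon.$$

By (3.13), $k<n_0$ and $R_{k+1}\ge(\Sigma_N/2-1)/\varepsilon$. Also, $\prod_{l\le k}(1-\alpha_l)^{-1}$ is at most $e^{2\Sigma_k}\le e^{\Sigma_N}$ times a constant depending on the weights. So (3.16) gives $|w_n|=o(a)$ uniformly for $n\le k$.

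Thus the cutoff does equal $1$ up to time $n_0$. Since $|y_n^0-w_n|\le K\varepsilon a$, condition (S1) holds.

It remains to check (S2). For $n\ge n_0$ we have $|\kappa_n|\le2\omega_0/\varepsilon^2=o(\eta)$. Suppose that $\|v_n\|\le\eta a$, as holds at $n_0$, and that $\|w_n\|\le2a$. Then the cutoff equals $1$, and

$$ae_n=i\omega\bar\kappa_nv_n+\varepsilon(v_n+\kappa_nw_n)$$

has norm at most $2\varepsilon\eta a$. The gates change $x_n^0$ and $y_n^0$ in (3.15) by at most $K\eta a$. Hence $\|v_{n+1}\|\le\varepsilon\|x_n^0-y_n^0\|\le K\varepsilon\eta a\le\eta a$. This proves (S2), and (3.10) gives (3.14).

*Part 4: conclusion.* For (i), the upper bound is Theorem 3.1. We bound the three terms from below in turn.

The term $\alpha_N$ is given by (3.7).

For large $N$ there is $k\asymp N$ with $\varepsilon/2\le(N-k)\alpha_k\le\varepsilon$. Indeed, as $k$ decreases from $N$ to a small fixed multiple of $N$, this product rises past $\varepsilon$ in steps of size $o(1)$. So (3.12), (3.7) and Lemma 2.4(iii) give the term $(N\alpha_N)^{-\nu}$.

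The term $\alpha_N^{\nu/2}$ is dominated by these two unless $\beta<1/3$ and $\theta<1$. In that case $d_n\to0$, and (3.13) holds with $k$ a small fixed multiple of $N$, rounded to an integer. So (3.14) applies.

For (ii), write $\rho=\rho(\beta)$ and suppose that $W_N=o(N^{-\rho})$. By (3.7), $\alpha_n=o(n^{-\rho})$. By (3.12) with $N=k+\lfloor\varepsilon/\alpha_k\rfloor$, we get $d_k=o(k^{-\rho/\nu})$. Summation gives $m_n+1=o(n^{1-\rho/\nu})$. Since $\alpha_n(m_n+1)=1-d_n\to1$,

$$n^{1-\rho/\nu}\alpha_n\to\infty.$$

If $\beta\ge1/3$, then $1-\rho/\nu=\rho$, which contradicts $\alpha_n=o(n^{-\rho})$.

If $\beta<1/3$, then $\rho=\nu/3$ and $n^{2/3}\alpha_n\to\infty$. So $\Sigma_N\ge N^{1/3}$ for large $N$. Consequently $\Sigma_N\ge2\Sigma_{N/100}$ for infinitely many $N=100^j$. For these $N$ and $k=N/100$,

$$\alpha_k=o(N^{-\nu/3})=o\big(\alpha_N^{1/(2-2\beta)}\big).$$

Thus (3.14) applies and gives $N^\rho W_N\ge c(N^{2/3}\alpha_N)^{\nu/2}\to\infty$. This contradiction completes the proof. ∎

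**Corollary 3.3.** *For Algorithm 1 on $\mathcal P_\beta$, the best rate over all admissible weights is $N^{-\rho(\beta)}$. It is attained by power weights with $\theta=\max\{2/3,(1+\beta)/2\}$, provided that $\lambda>\lambda_0$ when $\beta=1$. For power weights with $\theta=1$ and $\lambda>\lambda_0$,*

$$W_N\asymp1/N\quad\text{if }\beta=1,\qquad W_N\asymp1\quad\text{if }\beta<1.$$

*Proof.* Substitute these weights in Theorems 3.1 and 3.2, and use (3.7). ∎

**Remark 3.4.** The examples can be made finite-dimensional. Let $Z$ be spanned by the $E_0$-parts and the wave parts of $x^*$, $u$, $\nabla f(u)$ and of $x_n,y_n,p_n,q_n,Ax_n,Ay_n$ for $n\le N$. Restrict $f^*$ to $Z$, compress $A$ to $Z$, and replace $C$ by $C\cap Z$. This preserves (A1)–(A4), the run (3.9) and the residual bound. The resulting problems have dimension $O(N)$. They satisfy every hypothesis of [10], including the weak sequential continuity of $\nabla f$.

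**Remark 3.5.** Since $\sigma$ and $\Lambda$ may be close to $1$ and $M$ may be small, the lower bounds hold for kernels arbitrarily close to the Euclidean one. The kernel and the problem depend on $N$ and on the weights. The bounds concern the last iterate of Algorithm 1 and are not oracle complexity bounds. Varying step sizes and nonmonotone weights are not treated here.
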